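# RANDOM SHIFTS REDUCE EXPONENTIALLY THE NUMBER OF EVALUATIONS NEEDED FOR A POLYNOMIAL ZERO AT HIGH ACCURACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a three-stage algorithm with random shifts for a polynomial of degree at most $n$ which has its zeros in the unit disc and is known only through its values and those of its derivatives. In exact arithmetic the algorithm calculates a zero with error at most $2^{-b}$ from an expected number $O(\log n\,\log(n+b))$ of evaluations, whatever the configuration of the zeros. The answer is always correct. With deflation, the same bound holds for each further zero.

We prove that the randomness is essential. Every deterministic algorithm needs more than $\frac18\min(n,b)-7$ evaluations for some real polynomial of this class. Thus for $b=n$ the deterministic cost is of order $n$, while the randomized cost is $O(\log^2 n)$. For large $n$ and $n\le b\le 2^{\sqrt n}$, no randomized algorithm improves our worst-case count for one zero by more than a factor $O(\log\log b)$.

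As an application, a zero of a nonconstant integer polynomial defined by $\kappa$ ring operations can be isolated in an expected number $O(\kappa^3)$ of unit-cost operations, although the degree may be $2^\kappa$.

**TABLE OF CONTENTS**

1. Introduction
2. Sums over a circle of shifts
3. Two tests and a search for a radius
4. A variable-shift iteration for a cluster
5. The three-stage algorithm
6. Proof of the bound on the number of evaluations
7. Deflation
8. A lower bound for deterministic shifts
9. A lower bound for random shifts
10. Operation counts

## 1. Introduction

We study the cost of calculating a zero of a complex polynomial

$$P(z)=a_0\prod_i(z-\rho_i),\qquad 1\le\deg P\le n,\qquad |\rho_i|\le1,\tag{1.1}$$

with error at most $\varepsilon=2^{-b}$. Here $n\ge2$ and $b\ge1$ are given, and zeros are always counted with multiplicity. An *evaluation* at a point $s$, called a *shift*, returns the first of the numbers $P(s),P'(s),P''(s),\dots$ which has not yet been returned at $s$. An algorithm has no other access to $P$.

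Jenkins and Traub [4] calculate a zero by a recurrence in which each step uses a bounded number of evaluations. Their second stage begins with a shift of random argument. They prove superlinear convergence provided that this stage is long enough, the required length depending on the zeros. In their experiments, however, the running time depended little on the configuration of the zeros. This raises two questions. Can superlinear convergence be combined with a small bound on the number of steps, valid for every configuration? Is the random shift only a convenience?

We answer the first question with a new algorithm which has these properties.

(i) It stops with probability one, and its output is always within $\varepsilon$ of a zero.

(ii) The expected number of evaluations is $O(\log n\,\log(n+b))$ for every $P$ of the form (1.1). No separation of the zeros or condition number enters.

(iii) Each further zero costs as much as the first, up to a constant factor.

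(iv) With probability at least $1-1/n$, every calculated zero has modulus at most $1.1$ times the smallest remaining modulus, plus $\varepsilon$.

The answer to the second question is no. A deterministic algorithm needs more than $\frac18\min(n,b)-7$ evaluations in the worst case, however much it remembers and computes between them. Since $n+1$ values determine $P$, this has the right order when $b\ge n$. For large $n$ and $n\le b\le2^{\sqrt n}$, the worst-case expected cost of one zero is therefore as follows, with absolute constants $c,C>0$.

| Shifts | Lower bound | Upper bound |
|---|---|---|
| deterministic | $n/8-7$ | $n+1$ |
| random | $c\log n\,\log b/\log\log b$ | $C\log n\,\log b$ |

Arithmetic costs which are doubly logarithmic in $1/\varepsilon$ were obtained by Renegar [11], and costs which are also nearly linear in $n$ by Pan [8]. Those algorithms work with all the coefficients. From evaluations alone, Louis and Vempala [6] find the largest zero with $O(b\log n)$ evaluations when all the zeros are real. The path-lifting bound of Kim, Martens and Sutherland [5] depends on the conditioning of $P$.

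The closest work is that of Pan and his collaborators [9], [10] on polynomials given by an evaluation routine. To our knowledge, the worst-case counts there grow at least linearly either in $b$ or in the number of zeros in the disc searched. We know of no earlier bound which is polynomial in $\log n$ and $\log b$ for the whole class (1.1).

Several of our tools are borrowed. Sums of $P'/P$ over a circle go back to Delves and Lyness [3] and Schönhage [12]. Their use to test a disc, with a random rotation, and to contract a disc about a cluster is developed in [9], [10]. The alternation of subdivision with a fast iteration for clusters appears in [11], [1]. Two further ideas remove the linear dependence on the number of zeros. A circle of random *radius* detects one zero among $n$ with $O(\log n)$ shifts, and a coin toss between two separated zeros halves the expected number of zeros nearby.

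The sums are studied in § 2 and are turned into tests in § 3. Clusters are treated in § 4. The algorithm is stated in § 5, its cost is established in § 6, and deflation is added in § 7. The lower bounds are proved in §§ 8 and 9, and § 10 gives operation counts.

All results concern exact arithmetic. The constants in the upper bounds are very large, and we do not propose the algorithm as a replacement for the program described in [4].

## 2. Sums over a circle of shifts

We write $\log$ for the logarithm to base 2 and $D(c,r)$ for the closed disc with center $c$ and radius $r$. Let

$$f(z)=\frac{P'(z)}{P(z)}=\sum_i\frac1{z-\rho_i}.$$

Given a center $c$, a radius $t$ and an integer $q\ge2$, choose $\varphi$ uniformly in $[0,2\pi)$ and put

$$s_l=c+te^{\mathrm i(\varphi+2\pi l/q)},\qquad S_\nu=\frac1q\sum_{l=1}^q(s_l-c)^{\nu+1}f(s_l),\qquad \nu=0,1.$$

These two sums cost $2q$ evaluations. With probability one no shift is a zero.

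LEMMA 2.1. *Let $w=t^qe^{\mathrm iq\varphi}$ and $y_i=(\rho_i-c)^q$. Then*

$$S_\nu=\sum_i(\rho_i-c)^\nu\frac{w}{w-y_i},\qquad \nu=0,1.\tag{2.1}$$

*Proof.* The numbers $x_l=s_l-c$ are the roots of $x^q=w$. Partial fractions give

$$\frac{x^\nu w}{w-x^q}=\frac1q\sum_l\frac{x_l^{\nu+1}}{x_l-x}.$$

Set $x=\rho_i-c$ and sum over $i$. ∎

*Note.* This identity is known; see [9, Lemma 18]. It is also a statement about the $K$ polynomials of [4]. If $P$ is monic and $K$ is obtained from $P'$ by single steps with shifts $s_1,\dots,s_q$, then $K(z)/P(z)$ is the divided difference $f[s_1,\dots,s_q,z]$. The coefficient of $z^{\deg P-1}$ in $K$ is $-S_0/w$.

A zero far from the circle contributes nearly 0 or nearly 1 to $S_0$:

$$\begin{aligned}\left|\frac w{w-y_i}\right|&\le2\left(\frac t{|\rho_i-c|}\right)^q&&\text{if }|\rho_i-c|\ge2t,\\ \left|\frac w{w-y_i}-1\right|&\le2\left(\frac{|\rho_i-c|}t\right)^q&&\text{if }|\rho_i-c|\le t/2.\end{aligned}\tag{2.2}$$

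Zeros just outside the circle can cancel the contribution of those inside. The next lemma shows that they cannot do so for many radii.

LEMMA 2.2. *Let the $y_i$ be at most $n$ complex numbers, with $\min|y_i|\le e^{x_0}$. Let $w=e^{x+\mathrm i\psi}$, where $x$ and $\psi$ are independent and uniform in $[x_0,x_0+H]$ and $[0,2\pi)$. Then*

$$\Pr\left\{\operatorname{Re}\sum_i\frac w{w-y_i}<\frac14\right\}\le\frac{5\ln n}H.$$

*Proof.* Fix $x$. Let $N\ge1$ be the number of $i$ with $|y_i|\le e^x$, and let

$$B=\sum_{|y_i|>e^x}\frac{e^x}{|y_i|}.$$

Each of the $N$ inner terms $w/(w-y_i)$ has real part at least $\frac12$.

An outer term has real part $-Y_i$, where $Y_i=\operatorname{Re}\,[u/(1-u)]$ and $u=w/y_i$. As a function of $\psi$, $Y_i$ has mean zero and is at least $-|u|$. Its positive part $Y_i^+$ therefore has mean at most $|u|$.

The event in question requires $\sum Y_i^+>N/4$. By Markov's inequality its probability, for this $x$, is at most

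$$\min\left(1,\frac{4B}N\right)\le\frac{5B}{N+B}.$$

Now $G(x)=N+B=\sum_i\min(1,e^x/|y_i|)$ is continuous, lies between 1 and $n$, and has derivative $B$ except at finitely many points. Hence the integral of $B/(N+B)=G'/G$ over the interval is at most $\ln n$. ∎

## 3. Two tests and a search for a radius

We fix

$$\eta=2^{-15},\qquad p=\tfrac5{256},\qquad q(h)=10+\lceil256\,h^{-1/2}\log n\rceil\quad(h\ge1).$$

For $q=q(h)$ we have

$$2n\,2^{-qh/2}\le2^{-5h}\le\frac1{32},\qquad\frac{5\log n}{qh}\le\frac p{\sqrt h}.\tag{3.1}$$

Every circle uses fresh random numbers, and probabilities are conditional on all that has gone before.

Every circle will have radius $t\ge\eta\varepsilon$. To prepare for deflation, we allow the values of $f$ on it to be in error by as much as $\eta^2\varepsilon/t^2$. Then

$$\text{the error in }S_0\text{ is at most }\eta,\qquad\text{the error in }S_1\text{ is at most }\eta^2\varepsilon.\tag{3.2}$$

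Both tests below form $S_0$ with center $c$ and $q(h)$ shifts. Let $U$ be uniform in $[0,1]$.

*Inner test* $(c,r,h)$. Take $t=2^{hU}r$. Answer yes if $\operatorname{Re}S_0\ge\frac18$.

*Outer test* $(c,r,h)$, for a given integer $\mu$. Take $t=2^{-hU}r$. Answer yes if $\operatorname{Re}(\mu-S_0)\ge\frac18$.

LEMMA 3.1. (i) *If the inner test answers yes, then $D(c,4^hr)$ contains a zero. If $D(c,r)$ contains a zero, then the test answers no with probability at most $p/\sqrt h$.*

(ii) *Let $Z$ consist of $\mu$ of the zeros, and let all the others lie outside $D(c,2^hr)$. If the outer test answers yes, then some member of $Z$ lies outside $D(c,4^{-h}r)$. If some member of $Z$ is at distance at least $r$ from $c$, then the test answers no with probability at most $p/\sqrt h$.*

*Proof.* (i) If $D(c,4^hr)$ contains no zero, then $|S_0|\le\frac1{32}$ by (2.2) and (3.1). By (3.2) the answer is no.

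If $D(c,r)$ contains a zero, apply Lemma 2.2 with $H=qh\ln2$. Except with probability $p/\sqrt h$ we have $\operatorname{Re}S_0\ge\frac14$, and the answer is yes.

(ii) If $Z\subset D(c,4^{-h}r)$, then in the same way $|\mu-S_0|\le\frac1{32}$ and the answer is no.

In any case $\mu-S_0$ differs by at most $\frac1{32}$ from

$$\sum_{\rho_i\in Z}\left(1-\frac w{w-y_i}\right)=\sum_{\rho_i\in Z,\ y_i\ne0}\frac{w^{-1}}{w^{-1}-y_i^{-1}}.$$

Apply Lemma 2.2 to $w^{-1}$ and the $y_i^{-1}$, and note that $\frac14-\frac1{32}-\eta>\frac18$. ∎

Thus a yes can always be trusted. We call either of the improbable answers no in Lemma 3.1 a *miss*.

The tests allow a search on the exponent of a radius. Start with an interval $[\alpha,\beta]$. While $\beta-\alpha\ge6$, put $h=(\beta-\alpha)/6$ and proceed as follows.

*Inner search.* Apply the inner test $(c,2^{\alpha+2h},h)$. On yes replace $\beta$ by $\alpha+4h$. On no replace $\alpha$ by $\alpha+2h$.

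*Outer search.* Apply the outer test $(c,2^{\alpha+4h},h)$. On yes replace $\alpha$ by $\alpha+2h$. On no replace $\beta$ by $\alpha+4h$.

Either search returns $R=2^\beta$.

LEMMA 3.2. *A search started from $[\alpha_0,\beta_0]$ uses $O(\log n+\log(2+\beta_0-\alpha_0))$ shifts, on circles of radius at least $2^{\alpha_0}$.*

*For the inner search let $d$ be the distance from $c$ to the nearest zero. For the outer search let $d$ be the greatest distance from $c$ to a member of a set $Z$ of $\mu$ zeros, and assume that the other zeros lie outside $D(c,2^{\beta_0})$. If $d\le2^{\beta_0}$, then with probability at least $1-6p$,*

$$d\le R\le64\max(d,2^{\alpha_0}).$$

*Proof.* Successive values of $h$ decrease by the factor $\frac23$ and are at least 1. Hence $\sum h^{-1/2}<6$. This bounds $\sum q(h)$ and shows that a miss occurs with probability at most $6p$. Without a miss, Lemma 3.1 shows that $\max(\log d,\alpha_0)$ stays in $[\alpha,\beta]$. At the end $\beta-\alpha<6$. ∎

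## 4. A variable-shift iteration for a cluster

The following iteration approaches an isolated cluster with order two. It stops on reaching either the scale of the cluster or the required accuracy. Its input is a point $c$ and a number $r$ with $\varepsilon<r\le1$. Begin with $\ell=8$.

(a) Form $S_0$ and $S_1$ with center $c$, radius $2^{-\ell/2}r$ and $q(\ell)$ shifts. Let $\mu$ be the integer in $[1,n]$ nearest to $\operatorname{Re}S_0$. Replace $c$ by $c+S_1/\mu$.

(b) If $2^{-4\ell}r>\varepsilon/256$, apply the outer test $(c,2^{-2\ell}r,\ell)$. If it is applied and answers no, double $\ell$ and return to (a).

(c) Otherwise run the outer search about $c$, starting from

$$2^{\alpha}=\max(2^{-4\ell}r,\ \varepsilon/256),\qquad2^\beta=2^{2-\ell}r.\tag{4.1}$$

Return $c'=c$ and $r'=4R$.

Whatever the polynomial, $2^{-\ell}r>\varepsilon/256$ holds throughout. Hence $\ell<b+8$, and all radii used, as well as $R$, are at least $\varepsilon/256$. The total number of shifts is $O(\log(n+b))$.

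THEOREM 4.1. *Suppose that initially a nonempty set $Z$ of zeros lies in $D(c,2^{-8}r)$ and that all other zeros are at distance at least $3r/2$ from $c$. Then with probability at least $1-8p$,*

(i) *$Z\subset D(c',r'/4)$ and $r'\le r/16$;*

(ii) *either $r'\le\varepsilon$ or $\operatorname{diam}Z\ge r'/512$.*

*Proof.* A miss occurs in (b) with probability at most $p\sum\ell^{-1/2}<2p$. Assume there is none. We show by induction that $Z\subset D(c,2^{-\ell}r)$ on each entry to (a).

When this holds, the other zeros are at distance more than $r$ from $c$. Let $g$ be the centroid of $Z$ and $|Z|$ its number of members. From (2.1), (2.2) and (3.1),

$$\bigl|S_0-|Z|\bigr|\le2^{-5\ell},\qquad\bigl|S_1-|Z|(g-c)\bigr|\le2^{-5\ell}r.$$

For the second estimate we used $x(t/x)^q\le r(t/r)^q$ for $x\ge r$. By (3.2), $\mu=|Z|$, and the new center satisfies

$$|c-g|\le2^{-5\ell}r+\eta^2\varepsilon\le\tfrac12\,2^\alpha,\tag{4.2}$$

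with $\alpha$ defined by (4.1) for the current $\ell$.

Let $d=\max_{\rho\in Z}|\rho-c|$ for the new center. Since $2^\alpha\le2^{-\ell}r$, we have $d\le2^{2-\ell}r$. The other zeros are still at distance more than $r$, so Lemma 3.1(ii) applies in (b). An answer no gives $d<2^{-2\ell}r$, which completes the induction. An answer yes gives $d>2^{-4\ell}r=2^\alpha$.

On entry to (c), therefore, either $d>2^\alpha$ or $2^\alpha=\varepsilon/256$. By Lemma 3.2, except with probability $6p$,

$$d\le r'/4\le64\max(d,2^\alpha).$$

Also $r'\le2^{4-\ell}r\le r/16$. This proves (i).

If $d\le2^\alpha$, then $2^\alpha=\varepsilon/256$ and $r'\le\varepsilon$. If $d>2^\alpha$, then by (4.2),

$$\operatorname{diam}Z\ge\max_{\rho\in Z}|\rho-g|\ge d/2\ge r'/512.$$

This proves (ii). ∎

## 5. The three-stage algorithm

The algorithm keeps a disc $D(c,r)$ which is certain to contain a zero. Its progress is measured by the number of zeros in $D(c,4r)$, although it never calculates this number.

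Stage 1 finds a first disc near a smallest zero. Stage 2 looks for two separated zeros and moves toward one of them at random. If it finds no such pair, the zeros nearby probably form an isolated cluster. Stage 3 then descends to the scale at which the cluster can be separated.

To *probe* a disc $D(c,r)$, take a bounded number of points $v\in D(c,3r)$, in a fixed pattern, such that the discs $D(v,\eta r)$ cover $D(c,3r)$. Apply the inner test $(v,\eta r,1)$ to each, and *mark* $v$ if the answer is yes. For a marked point, $D(v,4\eta r)$ contains a zero. Two marked points more than $32\eta r$ apart form a *split*.

*Stage 1 (Search about the origin).* Make $\lceil\log n\rceil$ trials. In each, run the inner search about 0 from $[-b,0]$, obtaining $R$, and probe $D(0,R)$. Among the unit disc and all the discs $D(v,4\eta R)$ with $v$ marked, take as current disc a $D(c,r)$ with least $|c|+4r$.

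While $r>\varepsilon$, carry out a *round* consisting of Stage 2 and, if necessary, Stage 3.

*Stage 2 (Random splitting).* Probe $D(c,r)$. If there is a split, select one and toss a fair coin to choose one of its two points $v$. Make $D(v,4\eta r)$ the current disc and end the round.

*Stage 3 (Variable-shift process).* If there is a marked point but no split, run the iteration of § 4 from a marked point and the radius $r$, obtaining $c'$ and $r'$. Continue only if $D(c',4r')\subset D(c,4r)$ and the inner test $(c',r'/4,1)$ answers yes. If $r'\le\varepsilon$, make $D(c',r')$ the current disc. Otherwise apply Stage 2 once to $D(c',r')$.

In all remaining cases the round leaves the current disc unchanged. When $r\le\varepsilon$, output $z=c$.

All circles used have radius at least $\eta\varepsilon$, as was assumed in § 3.

## 6. Proof of the bound on the number of evaluations

We can now prove the principal upper bound.

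THEOREM 6.1. *Let $P$ satisfy* (1.1). *The algorithm stops with probability one, and its output $z$ is within $\varepsilon$ of a zero. The expected number of evaluations is*

$$O(\log n\,\log(n+b)),$$

*with an absolute constant. With probability at least $1-n^{-2}$,*

$$|z|\le1.1\min_i|\rho_i|+\varepsilon.\tag{6.1}$$

*Proof.* By Lemma 3.1(i) the current disc always contains a zero, so the output is correct. The enlarged discs $D(c,4r)$ are nested. Each trial and each round uses $O(\log(n+b))$ evaluations.

*Success of a round.* Call a round successful if it ends with a coin toss or produces a disc of radius at most $\varepsilon$. Let $Z$ be the set of zeros in $D(c,3r)$.

Suppose first that $\operatorname{diam}Z>34\eta r$. Then two probe points, more than $32\eta r$ apart, each lie within $\eta r$ of a zero. Except with probability $2p$ both are marked, and there is a split.

Suppose next that $\operatorname{diam}Z\le34\eta r$. Fix a probe point within $\eta r$ of a member of $Z$. Except with probability $p$ it is marked. If there is no split, every marked point $v$ is within $32\eta r$ of it, and so

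$$Z\subset D(v,67\eta r)\subset D(v,2^{-8}r).$$

One member of $Z$ lies in $D(c,r)$, and the zeros not in $Z$ lie outside $D(c,3r)$. The latter are therefore more than $3r/2$ from $v$.

Except with probability $8p$, the conclusions of Theorem 4.1 now hold. By its part (i), $D(c',4r')\subset D(c,4r)$, and the inner test of Stage 3 answers yes except with probability $p$. If $r'>\varepsilon$, its part (ii) gives $\operatorname{diam}Z\ge64\eta r'$, and the first case applies to $D(c',r')$.

In all, a round fails with probability at most $12p<\frac14$. We shall use only that it succeeds with probability at least $\frac12$.

*Number of rounds.* Let $\Phi$ be the number of zeros in $D(c,4r)$ while $r>\varepsilon$, and let $\Phi=0$ afterward. Then $\Phi$ never increases. The two candidates in a coin toss have disjoint enlarged discs, both contained in the old enlarged disc. Hence the toss at least halves $\Phi$ in expectation. It follows that each round multiplies the expectation of $\Phi$ by at most $\frac34$.

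Since $1\le\Phi\le n$ while the algorithm runs,

$$\Pr\{\text{more than }j\text{ rounds}\}\le n\left(\tfrac34\right)^j.$$

The expected number of rounds is therefore $O(\log n)$.

*Modulus of the output.* Let $d=\min|\rho_i|$. Except with probability $7p$, a trial of Stage 1 gives $d\le R\le64\max(d,\varepsilon)$ and marks a point $v$ within $\eta R$ of a smallest zero. Then

$$|v|+16\eta R\le d+17\eta R\le1.1d+\varepsilon.$$

As $7p<\frac14$, all the trials fail with probability at most $n^{-2}$. The output lies in the enlargement of the disc chosen in Stage 1, and (6.1) follows. ∎

*Note.* We have $12p+\frac1{10}<\frac12$ and $7p+\frac1{10}<\frac14$. Thus the theorem remains true if each trial or round may be abandoned, before its coin toss, with probability at most $\frac1{10}$.

## 7. Deflation

We deflate implicitly, by subtracting from $f$ the poles already found.

THEOREM 7.1. *Let $P$ satisfy* (1.1) *and let $m\le\deg P$. With an expected number $O(m\log n\,\log(n+b))$ of evaluations one can calculate $z_1,\dots,z_m$ such that, for a suitable numbering of the zeros,*

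$$|z_j-\rho_j|\le\varepsilon,\qquad j=1,\dots,m.$$

*With probability at least $1-1/n$, we also have $|z_j|\le1.1\min_{i\ge j}|\rho_i|+\varepsilon$ for every $j$.*

*Proof.* With an absolute constant $C_0\ge1$ to be chosen, put

$$A=C_0(n+b)^2,\qquad\Gamma=2nA^2/\eta^2,\qquad\varepsilon_j=\varepsilon\,\Gamma^{j-m}.$$

Suppose that $|z_i-\rho_i|\le\varepsilon_i$ for $i<j$, and let $P_j=P/\prod_{i<j}(z-\rho_i)$. Run the algorithm with accuracy $\varepsilon_j$, using

$$\tilde f(s)=f(s)-\sum_{i<j}\frac1{s-z_i}$$

in place of $P_j'/P_j$. Abandon a trial or round whenever a shift on a circle of radius $t$ falls within $t/A$ of some $z_i$.

On every circle actually used we have $t\ge\eta\varepsilon_j$. Hence $|s-\rho_i|\ge t/(2A)$ for $i<j$, and

$$\left|\tilde f(s)-\frac{P_j'(s)}{P_j(s)}\right|\le\sum_{i<j}\frac{|\rho_i-z_i|}{|s-\rho_i||s-z_i|}\le\frac{2nA^2\varepsilon_j}{\Gamma t^2}=\frac{\eta^2\varepsilon_j}{t^2}.$$

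This is the error allowed in § 3.

Since $\log(1/\varepsilon_j)\le b+n\log\Gamma$, a trial or round has at most $Q=O(\log(C_0(n+b)))$ shifts. Each shift is uniform on its circle, so it falls within $t/A$ of a given point with probability at most $1/A$. The probability of abandonment is at most $nQ/A$, which is below $\frac1{10}$ for large $C_0$.

Theorem 6.1 and the note following it now apply to $P_j$. They give $z_j$, and we take $\rho_j$ to be a zero of $P_j$ nearest to it. Sum the costs and the probabilities of failure over $j$. ∎

## 8. A lower bound for deterministic shifts

We now show that no deterministic rule for choosing shifts can do as well. The argument answers the evaluations first and constructs the polynomial afterward. This plan is familiar from work on the information used by iterations, such as Wasilkowski [13]. Here the degree is prescribed and all the zeros must be kept in the unit disc.

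THEOREM 8.1. *Let a deterministic algorithm use at most $k$ evaluations, and let*

$$\min(n,b)\ge8k+56.$$

*Then there is a real monic polynomial of degree $n$, with all its zeros in the open unit disc, for which the output is farther than $2^{-b}$ from every zero.*

*Proof.* We may assume that the algorithm produces an output after at most $k$ evaluations whatever answers it receives.

*The answers.* Put $\lambda=2^{-k-7}$. We keep an open interval of radii, initially $(\lambda,2\lambda)$. When the algorithm names a shift $s$, replace the interval by one of its open halves which does not contain $|s|$. If $|s|$ is below the new interval, answer as for the constant function $\lambda^n$. If it is above, answer as for $z^n$. Halve the interval once more to exclude $|x|$, where $x$ is the output.

Let $\tau$ be the midpoint of the final interval. The shifts and $x$ are all at distance at least

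$$\gamma=2^{-k-2}\lambda$$

from the circle $|\zeta|=\tau$. The answers are those of the function

$$F(z)=\begin{cases}\lambda^n,&|z|<\tau,\\ z^n,&|z|>\tau.\end{cases}$$

*The polynomial.* Let $N=\lceil n/8\rceil$. List the shifts, with repetitions, together with $N$ copies of $x$, and append the conjugates of all these points. Let $W$ be the real monic polynomial with this list of zeros. Then

$$\deg W+1\le2k+n/4+3\le n/2.$$

Following Hermite's interpolation formula, define

$$P(z)=z^n+\frac1{2\pi\mathrm i}\oint_{|\zeta|=\tau}\frac{\lambda^n-\zeta^n}{W(\zeta)}\,\frac{W(\zeta)-W(z)}{\zeta-z}\,d\zeta.$$

This is a real monic polynomial of degree $n$. By Cauchy's formula, for $|z|\ne\tau$,

$$F(z)-P(z)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=\tau}\frac{W(z)}{W(\zeta)}\,\frac{\lambda^n-\zeta^n}{\zeta-z}\,d\zeta.\tag{8.1}$$

The right side is $W(z)$ times a function analytic off the circle. Hence $P$ agrees with every answer, and the algorithm applied to $P$ outputs $x$.

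*Its zeros.* Let $|z|\le1$, with $z$ at distance at least $\gamma/2$ from the circle. For every zero $s$ of $W$, however large,

$$\frac{|z-s|}{|\zeta-s|}\le1+\frac{|z-\zeta|}{|\zeta-s|}\le\frac4\gamma.\tag{8.2}$$

Also $|\lambda^n-\zeta^n|\le2(2\lambda)^n$. Therefore (8.1) gives

$$|F(z)-P(z)|\le(2\lambda)^n\left(\frac4\gamma\right)^{\deg W+1}\le\left(\frac{16\lambda^2}\gamma\right)^{n/2}=2^{-n/2}.\tag{8.3}$$

On $|z|=1$ this says that $|P(z)-z^n|<1$. By Rouché's theorem all the zeros of $P$ lie in the open unit disc.

Finally let $|z|\le1$ and $|z-x|\le\varepsilon$. By hypothesis $\varepsilon\le\lambda^8\le\gamma/2$, so the preceding estimates apply. For $N$ of the factors in (8.2) we may replace $4/\gamma$ by $\varepsilon/\gamma$. Thus (8.3) improves to

$$|F(z)-P(z)|<\varepsilon^N\le\lambda^n\le|F(z)|,$$

and $P(z)\ne0$. ∎

The theorem covers Newton's and Laguerre's iterations, and iterations on $K$ polynomials started from $P'$, with any deterministic safeguards based on evaluations. In the worst case none of them gains more than $8k+56$ bits from $k$ evaluations until $k$ is about $n/8$. It does not cover rules which inspect the coefficients in other ways, such as the bound of Cauchy used in [4].

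## 9. A lower bound for random shifts

We show that at high accuracy the product of two logarithms in Theorem 6.1 is nearly necessary. The hard polynomial is a composition, and its components must be solved one after another. For each component we use a probabilistic form of the limit of order two per evaluation, due to Brent, Winograd and Wolfe [2].

THEOREM 9.1. *Let $n$ be sufficiently large and $n\le b\le2^{\sqrt n}$. Suppose that a randomized algorithm uses at most $k$ evaluations and, for every $P$ satisfying* (1.1), *outputs a point within $2^{-b}$ of a zero with probability at least $\frac12$. Then*

$$k\ge\frac{\log n\,\log b}{16\log\log b}.$$

*Note.* By Markov's inequality, half this bound applies to the worst-case expected cost of an algorithm which is always correct.

*Proof.* Put

$$M=\lfloor\log n\,\log b\rfloor,\qquad L=\left\lfloor\frac{\log n}{\log M}\right\rfloor,\qquad T=\left\lfloor\tfrac12\log b\right\rfloor,\qquad\delta=2^{-b/(2L)}.$$

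Then $M\le\min(n,\log^2b)$, $1\le L\le\log b$ and $LT\le M$. Moreover $LT$ is at least the stated bound. Assume $k<LT$. Following Yao [14], we choose $P$ at random and fix the random numbers of the algorithm.

*The polynomial.* Let $F_1,\dots,F_L$ be monic of degree $M$, their other coefficients being independent centered complex Gaussian variables of variance $M^{-6}$. Define

$$x_1(z)=z,\qquad x_{j+1}(z)=F_j(x_j(z))/\delta,\qquad P=x_{L+1}.$$

The degree of $P$ is $M^L\le n$.

Let $\mathcal E$ be the event that, for every $j$, the moduli of the random coefficients of $F_j$ have sum at most $\frac12$. By Markov's inequality $\Pr\mathcal E\ge1-2/M$. On $\mathcal E$,

$$|F_j(x)|\ge\tfrac12\ \text{ for }|x|\ge1,\qquad|F_j'(x)|\le B:=8^M\ \text{ for }|x|\le4.$$

In particular $|x_j|\ge1$ implies $|x_{j+1}|>4$. Hence at a zero of $P$ all the $x_j$ lie in the unit disc, and $P$ satisfies (1.1).

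If $z$ is within $\varepsilon$ of a zero $\rho$, induction gives

$$|x_j(z)-x_j(\rho)|\le\varepsilon(B/\delta)^{j-1}\le2^{3ML-b/2}\le1.$$

So on $\mathcal E$ a correct output has $|x_j|\le4$ for all $j\le L+1$.

*What an evaluation reveals.* Count the output as one more shift. For each shift $s$, and for $j=1,\dots,L$ in turn, reveal an evaluation of $F_j$ at $x_j(s)$. By the chain rule these data determine the requested evaluation of $P$.

Each datum is an affine functional of the random coefficients, selected from the earlier data. Given the data, the coefficients are therefore Gaussian on an affine subspace, with unchanged variance in every direction of that subspace.

Suppose $F_j$ has been evaluated at $u_1,u_2,\dots$, repetitions included, and is about to be evaluated at $x$. The polynomial $W(z)=\prod(z-u_i)$ has degree less than $M$, so it gives such a direction. Its coefficient vector has Euclidean norm at most $\prod(1+|u_i|)$. The conditional standard deviation of $F_j(x)$ is thus at least $M^{-3}\prod|x-u_i|/(1+|u_i|)$.

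A complex Gaussian variable, of any mean, is smaller in modulus than $\theta$ times its standard deviation with probability at most $\theta^2$. Take $\theta=M^{-2}$. There are at most $M^2$ data. Except with probability $M^{-2}$, every one of them satisfies

$$|F_j(x)|\ge M^{-5}\prod_i\frac{|x-u_i|}{1+|u_i|}.\tag{9.1}$$

*Progress on one component.* Assume $\mathcal E$ and (9.1), and fix $j$. Let $\xi_1,\xi_2,\dots$ be the successive points of $D(0,4)$ at which $F_j$ is evaluated, and let $v_i=\min(1,|F_j(\xi_i)|)$. We claim that

$$v_i\ge M^{-5}5^{-M}\prod_{l<i}\frac{v_l}{2B}.\tag{9.2}$$

If $|\xi_i|\ge1$, then $v_i\ge\frac12$. If $|\xi_i-\xi_l|\le v_l/(2B)$ for some $l<i$, then $v_i\ge v_l/2$. In the remaining case apply (9.1). An earlier point outside $D(0,4)$ contributes a factor at least $\frac35$, and $\xi_l$ contributes a factor at least $v_l/(10B)$. This proves (9.2).

Put $e_i=\log(2B/v_i)$. By (9.2), $e_i\le O(M)+\sum_{l<i}e_l$, and so $e_i=O(2^iM)$. For $i\le T$ and large $n$,

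$$e_i=O(M\sqrt b)<b/(2L)-2,$$

which gives $v_i>4\delta$. Thus the first $T$ shifts with $|x_j|\le4$ all have $|x_{j+1}|>4$.

*Conclusion.* A correct output has $|x_j|\le4$ and $|x_{j+1}|\le4$. For each $j\le L$ it must therefore be preceded by $T$ shifts with $|x_j|\le4<|x_{j+1}|$. No shift has this property for two values of $j$, so $LT$ shifts are needed.

Since $k<LT$, the probability that $\mathcal E$ holds and the output is correct is at most $M^{-2}$. This remains true after averaging over the random numbers of the algorithm. By hypothesis that probability is at least $\frac12(1-2/M)$, a contradiction. ∎

## 10. Operation counts

We count at unit cost the arithmetic operations, comparisons, uniform random numbers and exponentials of bounded argument. The exponentials are needed only to form radii and shifts. These counts say nothing about the number of digits carried.

We may take $n$ to be a power of two and $b$ an integer. If radii are stored by their logarithms, then setting up a circle takes $O(\log(n+b))$ operations, by bisection and repeated squaring. Suppose that $P$ and $P'$ can be evaluated in $E$ operations. By Theorem 6.1, one zero costs an expected number

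$$O\bigl((E+\log(n+b))\log n\,\log(n+b)\bigr)\tag{10.1}$$

of operations.

For a polynomial given by all its coefficients we claim no improvement on the methods which use them directly. The gain comes when evaluation is much cheaper than forming the coefficients. For a polynomial with $m$ terms, $E=O(m\log n)$. For the characteristic polynomial of a Hessenberg matrix of norm at most one, $E=O(n^2)$, and (10.1) bounds the cost of an eigenvalue with error $2^{-b}$, however ill-conditioned it is.

The last example needs an exponentially large $b$, and so depends on the superlinear convergence.

COROLLARY 10.1. *Let a nonconstant polynomial $P$ be computed from $z$ and $1$ by $\kappa\ge2$ additions, subtractions and multiplications. A disc of radius $2^{-8^\kappa}$ which contains exactly one distinct zero of $P$ can be found in an expected number $O(\kappa^3)$ of operations.*

*Proof.* By induction the degree is at most $n=2^\kappa$, and the sum of the moduli of the coefficients is at most $2^{2^\kappa}$. As the coefficients are integers, this number bounds the moduli of the zeros. It also bounds the Mahler measure $\mathcal M$ of the square-free part of $P$.

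Mahler [7] proved that the zeros of a square-free integer polynomial of degree $d\ge2$ are at least $\sqrt3\,d^{-(d+2)/2}\mathcal M^{1-d}$ apart. Distinct zeros of $P$ are therefore at least $2^{-2\cdot4^\kappa}$ apart, which exceeds the diameter of the required disc.

Scale the variable by $2^{2^\kappa}$ and take $b=8^\kappa+2^\kappa$. Differentiating each step of the computation gives $E=O(\kappa)$. The result follows from (10.1). ∎

We have not determined the exact randomized cost. A factor $\log\log b$ remains between Theorems 6.1 and 9.1, and we have proved no lower bound for random shifts when $b<n$.
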